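# Singularities of the boundary crossing probability of the Slepian process at integer times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Slepian process is the continuous-time limit of moving sums, with the window length as the unit of time. We determine how smoothly the probability that this stationary process reaches a constant level $h$ by time $T$ depends on $T$. For every real $h$, the probability is analytic between consecutive integers and has a singularity of order exactly $(n+1)^2/2$ at each positive integer $n$. The amplitudes are expressed through moments of the characteristic polynomial of the Gaussian unitary ensemble. The first-passage density therefore has exactly $0,3,6,11,16,\ldots$ continuous derivatives at $T=1,2,3,4,5,\ldots$. At $T=1$ its slope is multiplied by $5/3+9\sqrt3/(8\pi)$, whatever the level.

## 1 Introduction: Statement of the problem

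Let $W$ be the standard Brownian motion and set $\zeta_t=W(t+1)-W(t)$. This is the Slepian process, the stationary Gaussian process with correlation function $\max\{0,1-|t|\}$. It is the limit of standardized moving sums of $L$ i.i.d. normal random variables as $L\to\infty$. Fix a real $h$ and write the boundary crossing probability (BCP) as

$$\mathcal P_\zeta(T,h)=1-F(T),\qquad F(T):=\Pr\{\zeta_t<h\ \text{ for all } t\in[0,T]\}.$$

The first-passage density is $q(T)=-F'(T)$, $T>0$.

For $T\le1$ the BCP is known from the work of Slepian [16] and of Mehr and McFadden [9]. Shepp [15] found it for all $T$, as a multiple integral whose dimension increases each time $T$ passes an integer. Noonan and Zhigljavsky [10] approximate the run length of moving sums by adapting the formula for $T\le1$ and switching to a geometric approximation at $T=1$. This piecewise construction raises three questions about the exact law.

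- (a) Does $q$ itself have a break at $T=1$, and of what size?
- (b) Are the later integers singular points, or do Shepp's different integrals represent one analytic function?
- (c) If they are singular, how many derivatives does $q$ have there?

We answer all three, for every $h$ and every positive integer. The results concern continuous time, a constant barrier and the stationary initial distribution.

To our knowledge these questions have not been considered. Work on $T>1$ has dealt with the rate of decay of $F$ [2, 11], with piecewise linear barriers [12] and with approximations in discrete time [6, 13]. The closest result is due to Pitman and Tang [14]. They compute the first-passage density for $h=0$ on $[0,1]$ and note that their method does not reach beyond $T=1$.

Our starting point is Shepp's use of the Karlin–McGregor formula [7]. We rewrite his integrals in terms of bordered determinants of divided differences; determinants of a similar kind describe time-dependent correlations of impenetrable bosons [8]. In this form the two sides of an integer $n$ can be compared. Informally, they differ only through paths for which $\zeta_0,\ldots,\zeta_n$ all lie within $\sqrt\theta$ of the barrier, where $\theta=|T-n|$. This costs a factor $\theta^{(n+1)/2}$, and staying below the barrier between these times costs a further $\theta^{n(n+1)/2}$.

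Section 2 states the results. Section 3 derives the expansion of the BCP near an integer, and Section 4 shows that its singular terms never cancel. Three lemmas are proved in the appendices.

## 2 The BCP near integer times: formulation of the results

### 2.1 Notation

Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f., and let $\varphi_t$ be the $N(0,t)$ density. Put

$$\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad Z_N=\prod_{j=0}^{N-1}j!\,.$$

We write $\mathbb E_N$ for expectation with respect to the density $(N!Z_N)^{-1}\Delta(\lambda)^2\prod_{i=1}^N\varphi(\lambda_i)$ of the eigenvalues of the Gaussian unitary ensemble (GUE). With $\chi(s)=\prod_i(s-\lambda_i)$ and a positive integer $a$, define

$$P_{N,a}(s)=\mathbb E_N\,\chi(s)^a,\qquad g_{N,a}(s)=\mathbb E_N\big[\chi(s)^a;\ \lambda_{\max}<s\big],$$

$$c(N,a)=\int_{-\infty}^{\infty}\big[g_{N,a}(s)-\mathbf 1_{s>0}P_{N,a}(s)\big]ds=-\mathbb E_N\int_0^{\lambda_{\max}}\chi(s)^a\,ds. \tag{2.1}$$

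The functions $P_{N,a}$ and $g_{N,a}$ are the Painlevé IV $\tau$-functions studied in [5]. For $n\ge1$ set

$$c_n^+=c(n+2,n),\qquad c_n^-=c(n,n+2),\qquad \gamma_n=\frac{Z_nZ_{n+1}Z_{n+2}}{Z_{2n+2}}.$$

### 2.2 Main results

**Theorem 1.** *Let $h$ be real and let $n\ge1$ be an integer. The function $F$ is real analytic on $(n-1,n)$. There are functions $A_n,B_n^+,B_n^-$, analytic near $0$, such that for all small $\theta\ge0$*

$$F(n\pm\theta)=A_n(\pm\theta)+\theta^{(n+1)^2/2}B_n^\pm(\sqrt\theta),\qquad B_n^\pm(0)=\gamma_n\,c_n^\pm\,\varphi(h)^{n+1}. \tag{2.2}$$

For odd $n$ the exponent in (2.2) is an even integer, so the leading term is singular only if $c_n^+\ne c_n^-$.

**Theorem 2.** *If $n\ge2$ is even, then $c_n^+<0$ and $c_n^-<0$. If $n\ge1$ is odd, then $c_n^+>c_n^-$. Moreover,*

$$c_1^-=\frac34,\qquad c_1^+=\frac{11}4+\frac{27\sqrt3}{8\pi}.$$

### 2.3 Consequences for the first-passage density

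**Corollary 1.** *For real $h$ and integers $n\ge1$, $k\ge0$, the density $q$ is of class $C^k$ near $T=n$ if and only if $k<(n+1)^2/2-1$.*

*Proof.* Let $\mu=(n+1)^2/2$. The derivatives of order less than $\mu$ of the last term in (2.2) tend to $0$ as $\theta\to0$. For even $n$, the next derivative is unbounded on both sides. For odd $n$, the derivative $F^{(\mu)}$ jumps by $\mu!\,\gamma_n(c_n^+-c_n^-)\varphi(h)^{n+1}>0$. ∎

In particular, $F$ is not analytic on any half-line. No finite sum of exponentials, and no mixture of exponential tails, equals $F(T)$ for all large $T$.

**Corollary 2.** *For every real $h$,*

$$q'(1-)=-\varphi(h)^2,\qquad q'(1+)=-\Big(\frac53+\frac{9\sqrt3}{8\pi}\Big)\varphi(h)^2\approx-2.287\,\varphi(h)^2 .$$

*Proof.* For $T<1$, differentiating the known formula [10, (3.2)] gives

$$q(T)=\varphi(h)\big[h\Phi(hr)+\varphi(hr)/r\big],\qquad r=\sqrt{T/(2-T)}.$$

Hence $q'(1-)=-\varphi(h)^2$. By (2.2), $q'(1+)-q'(1-)=-2\gamma_1(c_1^+-c_1^-)\varphi(h)^2$, and $\gamma_1=1/6$. ∎

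Let $\Pi(dx)$ be the mean number, per unit time, of excursions of $\zeta$ below $h$ with length in $dx$. Stationarity gives $F(T)=\int(x-T)_+\Pi(dx)$, so $\Pi$ has density $-q'$. Thus the density of excursion lengths jumps at one window length by a factor that does not depend on $h$.

## 3 Proof of Theorem 1

From now on $m=n+1$. Constants $C$ may change from line to line.

### 3.1 Shepp's formulas

The inequality $\zeta_t<h$ says that the process $ht-W(t)$ is larger at time $t+1$ than at time $t$. Removing the drift by the Cameron–Martin formula gives

$$F(T)=e^{-h^2(T+1)/2}\int_{-\infty}^\infty e^{h\ell}G(T,\ell)\,d\ell, \tag{3.1}$$

where

$$G(T,\ell)\,d\ell=\Pr\{W(t)<W(t+1)\text{ for all }t\in[0,T],\ W(T+1)\in d\ell\}.$$

Let $T=n\pm\theta$ with $0<\theta<1$. Following [15], cut the path at the points $x_k=W(k)$ and $y_k=W(k\pm\theta)$. The event above requires that pieces whose time intervals differ by an integer shift stay in increasing order. The Karlin–McGregor formula yields

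$$G(n+\theta,\ell)=\int\det[\varphi_\theta(y_j-x_i)]_{i,j=0}^m\ \det[\varphi_{1-\theta}(x_i-y_{j-1})]_{i,j=1}^m \tag{3.2}$$

with integration over $0=x_0<\dots<x_m$ and $y_0<\dots<y_m=\ell$. Similarly,

$$G(n-\theta,\ell)=\int\det[\varphi_\theta(y_j-x_i)]_{i,j=1}^n\ \det[\varphi_{1-\theta}(x_{i-1}-y_j)]_{i,j=1}^m \tag{3.3}$$

with integration over $0=x_0<\dots<x_n$ and $y_1<\dots<y_m=\ell$.

### 3.2 A common form for the two sides of an integer

For an entire function $f$ write $f[z,z']=(f(z)-f(z'))/(z-z')$, with $f[z,z]=f'(z)$. For a number $p$ and $z\in\mathbb C^m$, define two determinants of order $m+1$:

$$\mathcal D^+(p,f;z)=\det\begin{pmatrix}p&f(z_j)\\ f(z_i)&f[z_i,z_j]\end{pmatrix},\qquad \mathcal D^-(p,f;z)=\det\begin{pmatrix}0&1\\ 1&f[z_i,z_j]\end{pmatrix},$$

where $i,j=1,\ldots,m$. The second does not depend on $p$. Put

$$f_{\theta,\ell}(z)=\int_0^\infty e^{zx}\varphi_\theta(\ell-x)\,dx,\qquad d\nu(z)=\frac{dz_1\cdots dz_m}{m!\,(2\pi \mathrm i)^m}.$$

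**Lemma 1.** *Let $0<\theta<1$, and let all $z_j$ run upwards along one arbitrary vertical line. Then*

$$G(n\pm\theta,\ell)=(-1)^m\int e^{\sum_j[(1-\theta)z_j^2/2-\ell z_j]}\ \mathcal D^\pm\big(\varphi_\theta(\ell),f_{\theta,\ell};z\big)\,d\nu(z). \tag{3.4}$$

*Proof.* On any vertical line, $\varphi_t(x)=(2\pi\mathrm i)^{-1}\int e^{zx+tz^2/2}dz$. By Andréief's identity (the integral form of the Cauchy–Binet formula), any $m$ points $x_i$ and $m$ points $y_j=\ell-v_j$ satisfy

$$\det[\varphi_{1-\theta}(x_i-y_j)]=\int e^{\sum_k[(1-\theta)z_k^2/2-\ell z_k]}\det[e^{z_kx_i}]\det[e^{z_kv_j}]\,d\nu(z).$$

Insert this for the second determinant in (3.2) and (3.3). The first determinant has entries $\varphi_\theta(\ell-x_i-v_j)$ with $x_i,v_j\ge0$. It has Gaussian decay in all these variables, so we may integrate over them first.

If $U$ is antisymmetric, the integral of $\det[e^{z_kx_i}]\,U(x)$ over ordered positive $x_i$ equals the integral of $e^{\sum z_ix_i}U(x)$ over the whole orthant. The same holds for $v$. Also

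$$\int_0^\infty\!\!\int_0^\infty e^{zx+z'v}\varphi_\theta(\ell-x-v)\,dx\,dv=f_{\theta,\ell}[z,z']. \tag{3.5}$$

In (3.2), move the column of $y_m$ to the front and integrate the remaining rows and columns one by one. The result is $(-1)^m\mathcal D^+$.

In (3.3) we have $x_0=v_m=0$, so each exponential determinant has a column of ones, first in one and last in the other. Expand along these columns and integrate. This gives $(-1)^{m+1}$ times the sum of all cofactors of the matrix $(f_{\theta,\ell}[z_i,z_j])$, which is $(-1)^m\mathcal D^-$. ∎

Put $\beta=|h|+1$. We use the line $\operatorname{Re}z_j=-\beta$ for the upper sign in (3.4) and $\operatorname{Re}z_j=\beta$ for the lower sign.

### 3.3 Non-integer $T$

Take the lower sign, and let $\theta$ range over a compact subset of the strip $0<\operatorname{Re}\theta<1$. Then $|\varphi_\theta(x)|\le Ce^{-x^2/C}$. By (3.5), $|f_{\theta,\ell}[z_i,z_j]|$ is at most $C(1+\ell)e^{\beta\ell}$ for $\ell\ge0$ and at most $Ce^{-\ell^2/C}$ for $\ell<0$.

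Each term of $\mathcal D^-$ is a product of $m-1\ge1$ such entries. Hence the integrand of (3.4), multiplied by $e^{h\ell}$, is bounded by $C(1+|\ell|)^me^{-|\ell|-|z|^2/C}$. By (3.1), $F(n-\theta)$ extends analytically to the strip.

### 3.4 The regular part

Let $f^0_{\theta,\ell}(z)=e^{\ell z+\theta z^2/2}$. This is $f_{\theta,\ell}$ with the integral extended to the whole line. Let $G_0^\pm(\theta,\ell)$ be the right-hand side of (3.4) with $\mathcal D^\pm(0,f^0_{\theta,\ell};z)$ as the determinant.

Suppose that $\ell\ge0$, $\operatorname{Re}z_j=\beta$, and $\theta$ is complex with $|\theta|\le1/(4m)$. Bounding the derivative of $f^0_{\theta,\ell}$ on the segment from $z_i$ to $z_j$ gives

$$|f^0_{\theta,\ell}[z_i,z_j]|\le C(1+\ell)\,e^{\beta\ell+|z|^2/(4m)}.$$

Hence $G_0^-(\theta,\ell)$ is analytic in $\theta$ near $0$ and is bounded by $C(1+\ell)^me^{-\beta\ell}$.

The two sides are linked by the identity $f^0_{-\theta,\ell}(-z)=1/f^0_{\theta,\ell}(z)$. It implies

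$$f^0_{\theta,\ell}[z,z']=f^0_{\theta,\ell}(z)\,f^0_{\theta,\ell}(z')\,f^0_{-\theta,\ell}[-z,-z'],$$

and therefore

$$\mathcal D^+(0,f^0_{\theta,\ell};z)=e^{\sum_j(2\ell z_j+\theta z_j^2)}\,\mathcal D^-(0,f^0_{-\theta,\ell};-z).$$

Substituting $z\to-z$ in the integral gives $G_0^+(\theta,\ell)=G_0^-(-\theta,\ell)$. Consequently the function

$$A_n(\theta):=e^{-h^2(m+\theta)/2}\int_0^\infty e^{h\ell}G_0^-(-\theta,\ell)\,d\ell$$

is analytic near $0$, and for small $\theta>0$ and both signs,

$$F(n\pm\theta)-A_n(\pm\theta)=e^{-h^2(m\pm\theta)/2}\int e^{h\ell}\big[G(n\pm\theta,\ell)-\mathbf 1_{\ell>0}G_0^\pm(\theta,\ell)\big]d\ell. \tag{3.6}$$

### 3.5 The singular part

Set $\theta=\delta^2$ and $\ell=\delta s$. Then $\varphi_\theta(\ell)=\varphi(s)/\delta$ and $f_{\theta,\ell}(z)=f_{1,s}(\delta z)$, and likewise for $f^0$. Each determinant produces a factor $\delta^{m-1}$, so the integral in (3.6) equals

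$$(-\delta)^m\iint e^{h\delta s+\sum_j[(1-\delta^2)z_j^2/2-\delta sz_j]}\ \mathcal R^\pm(s,\delta z)\,d\nu(z)\,ds, \tag{3.7}$$

where

$$\mathcal R^\pm(s,w)=\mathcal D^\pm(\varphi(s),f_{1,s};w)-\mathbf 1_{s>0}\mathcal D^\pm(0,f^0_{1,s};w).$$

For $\omega\in\mathbb C$ we have

$$|f_{1,s}(\omega)-\mathbf 1_{s>0}f^0_{1,s}(\omega)|\le\int_0^\infty e^{|\omega|x}\varphi(|s|+x)\,dx\le e^{-s^2/2+|\omega|^2/2},$$

$$|f^0_{1,s}(\omega)|\le e^{s^2/(4m)+(m+1)|\omega|^2}.$$

By Cauchy's estimate, the divided differences at $w_i,w_j$ obey the same bounds with $|\omega|$ replaced by $|w|+1$. After expansion, every term of $\mathcal R^\pm$ has at least one factor that contains $e^{-s^2/2}$ and at most $m$ other factors. Hence

$$|\mathcal R^\pm(s,w)|\le Ce^{-s^2/4+C|w|^2}.$$

The double integral in (3.7) is therefore analytic in $\delta$ near $0$. Its Taylor coefficients can be computed under the integral sign.

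### 3.6 The leading coefficient

Let $I_0=\varphi$ and $I_{k+1}(s)=\frac1{k!}\int_0^\infty x^k\varphi(s-x)\,dx$. Then $I_{k+1}'=I_k$ and

$$f_{1,s}(\omega)=\sum_{k\ge0}I_{k+1}\omega^k,\qquad f_{1,s}[\omega,\omega']=\sum_{i,j\ge1}I_{i+j}\,\omega^{i-1}\omega'^{\,j-1}.$$

Replace the last $m$ rows of $\mathcal D^\pm$ by their successive divided differences, and do the same with the columns. This extracts the factor $\Delta(w)^2$, and the new entries tend to Taylor coefficients as $w\to0$. Thus

$$\mathcal D^\pm(\varphi(s),f_{1,s};\delta z)=\delta^{m(m-1)}\Delta(z)^2\,[d^\pm(s)+O(\delta)],$$

where $d^+=\det[I_{i+j}]_{i,j=0}^m$ and $d^-=-\det[I_{i+j}]_{i,j=2}^m$.

To identify $d^\pm$, put $x_k=s-\lambda_k$ in the definition of $g_{N,a}$. Write $\Delta(x)^2=\det[x_k^i]\det[He_j(x_k-s)]$, where $He_j$ are the monic Hermite polynomials. Since $He_j(x-s)\varphi(x-s)=\partial_s^j\varphi(x-s)$, Andréief's identity gives, for $a\ge N-2$,

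$$g_{N,a}=\frac{Z_{N+a}}{Z_NZ_a}\det[I_{a+1+i-j}]_{i,j=0}^{N-1}.$$

Take $(N,a)=(m\pm1,m\mp1)$ and reverse the order of the columns:

$$d^\pm=\pm(-1)^{N(N-1)/2}\,\frac{Z_nZ_{n+2}}{Z_{2n+2}}\,g_{N,a}.$$

The same calculation with integrals over the whole line, and with $I_0$ replaced by $0$, applies to $\mathcal D^\pm(0,f^0_{1,s};\delta z)$. It gives $P_{N,a}$ in place of $g_{N,a}$.

Finally, moving the contours to the imaginary axis gives

$$\int\Delta(z)^2e^{\sum z_j^2/2}\,d\nu(z)=(-1)^{m(m-1)/2}(2\pi)^{-m/2}Z_m.$$

In both cases the signs multiply to $+1$. By (2.1), the expression (3.7) is $\delta^{m^2}$ times an analytic function of $\delta$ whose value at $0$ is $(2\pi)^{-m/2}\gamma_nc_n^\pm$. With (3.6) this proves (2.2) for $\theta>0$. The case $\theta=0$ follows because $F$ is monotone. ∎

## 4 Proof of Theorem 2

### 4.1 Even $n$

Here $a$ is even and $N\ge2$. The symmetry $\lambda\to-\lambda$ in (2.1) gives

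$$c(N,a)=-\tfrac12\,\mathbb E_N\int_{\lambda_{\min}}^{\lambda_{\max}}\chi(s)^a\,ds<0.$$

### 4.2 Odd $n$: auxiliary bounds

Let $N$ and $a$ be odd. Define

$$u_k(s)=\mathbb E_N\big[|\chi(s)|^a;\ \text{exactly $k$ eigenvalues exceed }s\big].$$

For $0<k<N$ put $U_k=\int_{-\infty}^\infty u_k\,ds$, and let $S=\sum_{k=2}^{(N-1)/2}U_k$.

**Lemma 2.** *Let $N\ge3$ and $a$ be odd.*

1. *We have $c(N,a)\le U_1+S$.*
2. *If $N\ge5$, then $c(N,a)\ge\int_0^\infty u_1\,ds-S$.*
3. *If $s_0>0$ and $P_{N,a}>0$ on $[s_0,\infty)$, then $c(N,a)\ge-\int_0^{s_0}P_{N,a}\,ds$.*

**Lemma 3.** *Let $a>N\ge1$ be any integers and put $d=Na$. For all real $s$,*

$$s_+^{\,d}\le g_{N,a}(s)\le d^{\,d/2}\exp\Big\{\sqrt d\,s-d+\frac{a-N}2+\frac34\Big\}.$$

**Lemma 4.** *Let $N,a$ be odd, $0<k<N$, $l=N-k$ and $2p=Na+1+2kl$. Then*

$$U_k\le\frac{Z_kZ_l}{Z_N}\cdot\frac{(ka)!\,(la)!}{(Na+1)!}\cdot\frac{(2p-1)!!}{2}\Big(\frac N{kl}\Big)^p.$$

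These lemmas are proved in Appendices A, B and C.

### 4.3 The cases $n=1$ and $n=3$

Directly from (2.1), $c_1^-=\mathbb E_1\lambda^4/4=3/4$.

For $N=3$ use polar coordinates $\lambda_j=\bar\lambda+2R\cos(\vartheta+2\pi j/3)$, up to the order of the eigenvalues. The three coordinates are independent: $\bar\lambda\sim N(0,1/3)$, $3R^2\sim\mathrm{Gamma}(4,1)$, and $\vartheta$ has density $\frac6\pi\sin^23\vartheta$ on $(0,\pi/3)$. We have

$$\lambda_{\max}=\bar\lambda+2R\cos\vartheta,\qquad \chi(\bar\lambda+u)=u^3-3R^2u-2R^3\cos3\vartheta.$$

**The constant $c_1^+$.** Let $\Psi(u)=\int_0^u\chi(\bar\lambda+v)\,dv$, so that $c_1^+=\mathbb E[\Psi(-\bar\lambda)-\Psi(2R\cos\vartheta)]$. Here

$$\mathbb E\Psi(-\bar\lambda)=-\tfrac7{12},\qquad -\Psi(2R\cos\vartheta)=R^4\big(\tfrac32+3\cos2\vartheta+\tfrac32\cos4\vartheta\big).$$

The stated value of $c_1^+$ follows from

$$\mathbb ER^4=\frac{20}9,\qquad \mathbb E\cos2\vartheta=\frac{27\sqrt3}{32\pi},\qquad \mathbb E\cos4\vartheta=-\frac{27\sqrt3}{40\pi}.$$

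**An upper bound for $c_3^-=c(3,5)$.** Parametrize the gap between the two largest eigenvalues by $u=2R\cos((\pi\pm\alpha)/3)$, $0<\alpha<\pi-3\vartheta$. There $|\chi|=2R^3X$ with $X=\cos3\vartheta+\cos\alpha$. By part 1 of Lemma 2,

$$c_3^-\le U_1=\frac{64}{\sqrt3}\,\mathbb ER^{16}\ \mathbb E\int_0^\pi X_+^5\cos\frac\alpha3\,d\alpha.$$

For $\alpha$ uniform on $(0,\pi)$, the variable $X$ is symmetric and $|X|\le2$, so $\mathbb EX_+^5\le\mathbb EX^4=5/4$. Also $\mathbb ER^{16}=11!/(6\cdot3^8)<1014$. Hence $c_3^-<148\,000$.

**A lower bound for $c_3^+=c(5,3)$.** The polynomial $P_{5,3}$ is half the Wronskian of $He_5,He_6,He_7$, see [3]. With $x=s^2$,

$$P_{5,3}(s)/s=x^4(x^3-15x^2+135x-525)+675x^2(x-7)-7875(x-3).$$

The cubic in brackets is increasing and equals $28$ at $x=7$. Since $28x^4>7875x$ for $x\ge7$, we have $P_{5,3}>0$ on $[\sqrt7,\infty)$. By part 3 of Lemma 2,

$$c_3^+\ge-\int_0^{\sqrt7}P_{5,3}\,ds>162\,000>c_3^-.$$

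### 4.4 Odd $n\ge5$

Now $m\ge6$ is even. Superscripts $\pm$ refer to $(N,a)=(m\pm1,m\mp1)$. Put $\Theta=(m^2/e)^{m^2/2}$. We shall prove that

$$\int_0^\infty u_1^+ds\ge0.39\,\frac\Theta m,\qquad U_1^-\le0.15\,\frac\Theta m,\qquad S^++S^-\le0.02\,\frac\Theta m. \tag{4.1}$$

Lemma 2 then gives $c_n^+-c_n^-\ge0.22\,\Theta/m>0$.

Separating the eigenvalue $s+v$ that exceeds $s$, we get

$$u_1(s)=\frac1{(N-1)!}\int_0^\infty v^a\varphi(s+v)\ \mathbb E_{N-1}\big[\chi(s)^a\chi(s+v)^2;\ \lambda_{\max}<s\big]\,dv. \tag{4.2}$$

**The first inequality.** Let $J=m(m+1)$. For $s>0$, the expectation in (4.2) is at least $g_{m,m+1}(s)\ge s^J$, by Lemma 3. A beta integral gives

$$\int_0^\infty u_1^+ds\ge\frac{J!}{m\,(J+m)!}\int_0^\infty t^{J+m}\varphi(t)\,dt=\frac{J!}{2m\,(J+m)!!}.$$

Let $\psi(x)=x\log(x/e)$. Since $J-m=m^2$ and $\psi''\le m^{-2}$ on $[m^2,\infty)$,

$$\psi(J)-\tfrac12\psi(J+m)\ge\tfrac12\psi(m^2)-\tfrac12.$$

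Stirling's bounds now give

$$\frac{J!}{(J+m)!!}\ge\sqrt{\frac{2J}{J+m}}\ \exp\Big\{-\frac12-\frac1{6(J+m)}\Big\}\,\Theta\ge0.78\,\Theta.$$

**The second inequality.** Put $g=g_{m-2,m+3}$ and $d=(m-2)(m+3)\ge m^2$. By Hölder's inequality, the expectation in (4.2) is at most $g(s)^{(m+1)/(m+3)}g(s+v)^{2/(m+3)}$. Apply the upper bound of Lemma 3 and integrate over $s+v\in\mathbb R$ and $v>0$:

$$U_1^-\le\frac{(m+1)!}{(m-2)!}\,e^{13/4}\Big(\frac{m+3}{m+1}\Big)^{m+2}d^{\,(m^2-8)/2}e^{-d/2}.$$

The function $x^{(m^2-8)/2}e^{-x/2}$ decreases for $x\ge m^2$, and $\big(\frac{m+3}{m+1}\big)^{m+2}\le(9/7)^8$. Hence $U_1^-\le193\,m^{-5}\Theta\le0.15\,\Theta/m$.

**The third inequality.** Let $2\le k<l=N-k$. Put $\alpha=k/N$, $\rho=\alpha(1-\alpha)$ and $\eta=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. We bound three factors in Lemma 4.

- We have $Z_N/(Z_kZ_l)=\prod_{r=1}^k[r(r+1)\cdots(N-r)]\ge(N/e)^{kl}$. Indeed, the factors in each bracket have geometric mean at least $((N-1)!)^{1/(N-1)}\ge N/e$.
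- The second fraction equals $\int_0^1t^{ka}(1-t)^{la}dt\le e^{-Na\eta}$.
- By Stirling's bounds, $(2p-1)!!\le\sqrt2\,(2p/e)^p$.

Since $Na+1=m^2$, these give

$$\frac{U_k}\Theta\le\Big[e^{-Na\eta}\Big(2+\frac{m^2}{kl}\Big)^{kl}\Big]\Big(\frac N{kl}+\frac{2N}{m^2}\Big)^{m^2/2}. \tag{4.3}$$

Let $m\ge10$. The inequality $-\log x\ge1-x$ implies $\eta\ge\rho\log(e/\rho)$. As $kl=\rho N^2$ and $\rho\le1/4$, the square bracket in (4.3) is at most $1$ provided that

$$\tfrac12+m^2/N^2\le e\,(e/\rho)^{a/N-1}.$$

For $N=m-1$ this holds because $a>N$ and the left side is less than $2$. For $N=m+1\ge11$ the left side is less than $3/2$, while $(e/\rho)^{2/N}\le(2N)^{2/N}<1.76$, so it holds again.

Since $kl\ge2(N-2)$, we also have $N/(kl)+2N/m^2\le5/6$ in both cases. The sum $S^++S^-$ has fewer than $m$ terms, so

$$m(S^++S^-)/\Theta\le m^2(5/6)^{m^2/2}<0.02.$$

For $m=8$ the sum has five terms. In each, the right side of (4.3) is less than $e^{-9}$, and $40e^{-9}<0.02$.

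For $m=6$ there are three terms, and we use Lemma 4 directly:

| $(N,a,k)$ | $(7,5,2)$ | $(7,5,3)$ | $(5,7,2)$ |
|---|---|---|---|
| upper bound for $mU_k/\Theta$ | 0.014 | 0.0005 | 0.0001 |

This proves (4.1) and completes the proof of Theorem 2. ∎

## Appendices

### Appendix A: Proof of Lemma 2

We have $g_{N,a}=u_0$, $P_{N,a}=\sum_k(-1)^ku_k$ and $u_k(-s)=u_{N-k}(s)$. Hence

$$c(N,a)=\int_0^\infty(u_1-u_2+\dots+u_{N-2}-u_{N-1}+2u_N)\,ds. \tag{A.1}$$

The same symmetry gives $U_1=\int_0^\infty(u_1+u_{N-1})\,ds$ and $S=\int_0^\infty\sum_{k=2}^{N-2}u_k\,ds$.

Let $Q_\pm(s)$ be the positive definite matrices with entries $\int_{\pm x>0}x^{i+j}|x|^a\varphi(s-x)\,dx$, $0\le i,j<N$. By Andréief's identity,

$$\sum_ku_kt^k=Z_N^{-1}\det(Q_++tQ_-)=u_0\prod_{j=1}^N(1+t\kappa_j),$$

where $\kappa_j(s)>0$ are the ordered eigenvalues of $Q_+^{-1}Q_-$. As $s$ grows, the quadratic form $e^{s^2/2}Q_+$ increases and $e^{s^2/2}Q_-$ decreases to $0$. By the min–max principle, each $\kappa_j(s)$ decreases to $0$.

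The ratio $u_{k+1}/u_k$ is a ratio of consecutive elementary symmetric functions of the $\kappa_j$. By Newton's inequalities it decreases in $k$ and increases in each $\kappa_j$, so it also decreases in $s$. It equals $1$ for $s=0$ and $k=(N-1)/2$. Therefore

$$u_{N-2}\ge u_{N-1}\ge u_N\qquad\text{for }s\ge0.$$

Part 1 follows from (A.1) and $2u_N-u_{N-1}\le u_{N-1}$. Part 2 follows from (A.1) and $u_{N-2}\ge u_{N-1}$.

For part 3, note that $P_{N,a}=g_{N,a}\prod_j(1-\kappa_j)$. No $\kappa_j$ equals $1$ on $[s_0,\infty)$, so all of them are less than $1$ there. Thus $g_{N,a}\ge P_{N,a}$ on $[s_0,\infty)$. On the rest of the line, use $g_{N,a}\ge0$ in (2.1). ∎

### Appendix B: Proof of Lemma 3

Write $g=g_{N,a}$ and $x_i=s-\lambda_i$, with the eigenvalues unordered. For $0\le j\le N$ put

$$K_j(s)=\mathbb E_N\Big[\frac{\chi(s)^a}{x_1\cdots x_j};\ \lambda_{\max}<s\Big],\qquad b_j=(N-j)(a+j).$$

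Then $K_0=g$, and, omitting terms with zero coefficient,

$$K_j'=j(K_{j-1}-sK_j)+b_jK_{j+1}. \tag{B.1}$$

Systems of this type come from Aomoto's method [1], see [4]; we recall the argument. Differentiating the integral over $x$ inserts the factor $\sum_i(x_i-s)$. The terms with $i\le j$ give $j(K_{j-1}-sK_j)$. For $i>j$, integration by parts replaces $x_i-s$ by $a/x_i+2\sum_{k\ne i}(x_i-x_k)^{-1}$. Pairs with $i,k>j$ cancel. Each pair with $k\le j<i$ contributes $K_{j+1}$ after symmetrization in $x_i$ and $x_k$. This proves (B.1).

For $1\le j\le N$ set $w_j=K_{j-1}/K_j>0$. Then $g'/g=d/w_1$ and

$$\frac{w_j'}{w_j}=s+(j-1)w_{j-1}-jw_j+\frac{b_{j-1}}{w_j}-\frac{b_j}{w_{j+1}}. \tag{B.2}$$

The right side is nondecreasing in $w_{j-1}$ and $w_{j+1}$. With $r=a-N+1\ge2$, we have $b_{j-1}-b_j=r+2j-2$ and $b_j\le d$. Also $g(s)/s^d\to1$ as $s\to\infty$.

*Lower bound.* Suppose there is a first $s>0$ at which some $w_j(s)=s$. There $w_j'\le1$, whereas (B.2) gives $w_j'\ge r+2j-2>1$. Hence $w_1(s)>s$ for all $s>0$. So $g(s)/s^d$ decreases, and it is at least $1$.

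*Upper bound.* Fix $y>0$ and put

$$y_j=y+\frac{j-1}y,\qquad \sigma(y)=y-\frac ry-\frac d{y^3}.$$

Rescaling $x$ by $|s|$ in the integrals $K_j$ shows that every $w_j\to0$ as $s\to-\infty$. Consider the first $s$, if there is one, at which some $w_j(s)=y_j$. By (B.2),

$$0\le\frac{w_j'}{w_j}\le s-y-\frac{2(j-1)}y+\frac{r+2j-2}y+\frac d{y^3}=s-\sigma(y).$$

Thus $w_1(\sigma(y))\le y$, that is, $(g'/g)(\sigma(y))\ge d/y$.

The function

$$V(y)=d\log y-\frac{dr}{2y^2}-\frac{3d^2}{4y^4}$$

satisfies $V'(y)=(d/y)\,\sigma'(y)$. Hence $\log g(\sigma(y))-V(y)$ is nondecreasing. It tends to $0$ as $y\to\infty$, so it is nonpositive.

The map $\sigma$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. As a function of $s=\sigma(y)$, $V$ has slope $d/y$ and is therefore concave. Bounding it by its tangent at $y=\sqrt d$ gives the stated inequality. ∎

### Appendix C: Proof of Lemma 4

Split the eigenvalues into the $k$ values $\lambda_i$ above $s$ and the $l$ values $\mu_j$ below $s$. Then

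$$u_k(s)=\frac{Z_kZ_l}{Z_N}\,\mathbb E\Big[\prod_i(\lambda_i-s)_+^a\prod_j(s-\mu_j)_+^a\prod_{i,j}(\lambda_i-\mu_j)^2\Big],$$

where $\lambda$ and $\mu$ are now independent GUE spectra of orders $k$ and $l$.

Let $\bar\lambda$ and $\bar\mu$ be their averages. By the arithmetic–geometric mean inequality, the expression in brackets is at most

$$(\bar\lambda-s)_+^{ka}\,(s-\bar\mu)_+^{la}\,(\bar\lambda-\bar\mu)^{2kl}.$$

Its integral over $s$ is $\frac{(ka)!\,(la)!}{(Na+1)!}(\bar\lambda-\bar\mu)_+^{2p}$. Since $\bar\lambda-\bar\mu\sim N(0,N/(kl))$, taking the expectation proves the lemma. ∎

## References

1. Aomoto, K.: Jacobi polynomials associated with Selberg integrals. SIAM J. Math. Anal. **18**, 545–549 (1987)
2. Aurzada, F., Bothe, D., Druet, P.-É., Kettner, M., Profeta, C.: Persistence exponents via perturbation theory: MA(1)-processes. arXiv:2407.06870 (2024)
3. Brézin, E., Hikami, S.: Characteristic polynomials of random matrices. Comm. Math. Phys. **214**, 111–135 (2000)
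4. Forrester, P.J., Rains, E.M.: A Fuchsian matrix differential equation for Selberg correlation integrals. Comm. Math. Phys. **309**, 771–792 (2012)
5. Forrester, P.J., Witte, N.S.: Application of the τ-function theory of Painlevé equations to random matrices: PIV, PII and the GUE. Comm. Math. Phys. **219**, 357–398 (2001)
6. Glaz, J., Naus, J., Wang, X.: Approximations and inequalities for moving sums. Methodol. Comput. Appl. Probab. **14**, 597–616 (2012)
7. Karlin, S., McGregor, J.: Coincidence probabilities. Pacific J. Math. **9**, 1141–1164 (1959)
8. Korepin, V.E., Slavnov, N.A.: The time dependent correlation function of an impenetrable Bose gas as a Fredholm minor. I. Comm. Math. Phys. **129**, 103–113 (1990)
9. Mehr, C., McFadden, J.: Certain properties of Gaussian processes and their first-passage times. J. Roy. Statist. Soc. B **27**, 505–522 (1965)
10. Noonan, J., Zhigljavsky, A.: Approximations for the boundary crossing probabilities of moving sums of normal random variables. arXiv:1810.09229 (2018)
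11. Noonan, J., Zhigljavsky, A.: Approximating Shepp's constants for the Slepian process. arXiv:1812.11101 (2018)
12. Noonan, J., Zhigljavsky, A.: First passage time for Slepian process with linear barrier. arXiv:1904.07227 (2019)
13. Noonan, J., Zhigljavsky, A.: Approximations for the boundary crossing probabilities of moving sums of random variables. arXiv:1907.08201 (2019)
14. Pitman, J., Tang, W.: The Slepian zero set, and Brownian bridge embedded in Brownian motion by a spacetime shift. Electron. J. Probab. **20**(61), 1–28 (2015)
15. Shepp, L.: First passage time for a particular Gaussian process. Ann. Math. Statist. **42**, 946–951 (1971)
16. Slepian, D.: First passage time for a particular Gaussian process. Ann. Math. Statist. **32**, 610–612 (1961)
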